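# Exact Small-Noise Limits of Map-Aware Navigation for Diffusive Agents in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A floor plan can keep the drift of an odometer bounded even when no anchor is available. We determine how well this can be done by an agent that moves diffusively in a bounded planar map and measures its displacements, with known heading, in white noise of small amplitude $\varepsilon$. For maps with finitely many straight or curved reflecting walls, we find the exact leading term of the steady-state minimum mean square error (MMSE) and the limiting law of the error. The agent may have a bounded, history-dependent drift, and position fixes with noise proportional to $\varepsilon$ are allowed. Without fixes, we prove that: a) for reflected Brownian motion among curved walls, the MMSE is asymptotic to $\varepsilon^2$ times the torsional rigidity of the map divided by its area; b) details of arbitrarily small area can change the leading constant by an arbitrarily large factor; c) for a reversible diffusion in a smooth map, whose density vanishes to order $\alpha$ at the walls, the order of the MMSE passes from $\varepsilon^2$ through $\varepsilon^{4/(1+\alpha)}$ to $\varepsilon$, with logarithmic corrections at $\alpha=1$ and $\alpha=3$.

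## I. Introduction

The influence of a map on localization accuracy was studied by Montorsi, Mazuelas, Vitetta and Win [1], who derived Bayesian Cramér-Rao, Ziv-Zakai and Weiss-Weinstein bounds for a static agent. They found that accuracy depends on geometry in an intricate way, that maps help mainly at low signal-to-noise ratio (SNR), and that fine details can usually be dropped. Indeed, at high SNR a map does not affect the leading term of the static MMSE (see [2, eq. (21)]).

The algorithms that motivated [1], however, are *navigation* filters, and there the effect of a map is much stronger. An inertial unit and a floor plan can track a pedestrian to within a metre [3], [4], although the error of the inertial unit alone grows without bound. This raises the questions of the best accuracy attainable in this way and of the features of the map that determine it.

The available limits for navigation rest on Fisher information. They include the posterior Cramér-Rao bound [5], its development for networks [6], and a recent path-length law for maps of a scalar field [7]. These bounds need regularity conditions that a wall violates. In filtering theory, small-noise results cover accurate observations of the state itself [8], the question whether the error vanishes in the limit [9], and large deviations for reflected dynamics [10]. The closest geometric mechanism that we know appears in [11], where wall contacts contract the distance between two reflected Brownian motions driven by the same noise. To our knowledge, not even the order of the optimal steady-state error obtainable from odometry and walls has been determined.

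In this paper we prove matching converse and achievability results for diffusive agents and small odometer noise:

1. For reflecting walls, the error of the optimal filter is determined exactly to first order, with or without position fixes (Theorem 1).
2. When the straight walls are parallel to the axes, the error in each coordinate depends only on the time elapsed since the last informative contact. For reflected Brownian motion without fixes, a Poisson equation then gives the accuracy as a function of position (Theorem 2).
3. For smooth maps whose density decays like a power of the distance to the walls, the order of the MMSE is found for every exponent and every quality of the fixes (Theorem 3).

In this model, therefore, all three findings of the static theory change. The dependence on geometry is explicit, the map matters at high SNR, and small details matter at first order.

Our converse perturbs the trajectory and the noise together, in the tradition of Hájek's convolution argument [12] and of Bobrovsky and Zakai [13]. Our estimators correct a preliminary estimate, as in Le Cam's one-step method. The regimes in Theorem 3 are analogous to those of location estimation for densities with zeros [12].

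Section II describes the model and Section III states the results. Section IV evaluates them for three kinds of maps, and Section V concludes. The proofs are in the Appendices.

*Notations:* $c$ and $C$ are positive constants that depend only on the map and the motion model, and $a\lesssim b$ means $a\le Cb$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $o_P(1)$ denotes a term that tends to zero in probability. For finite measures, $\|m-m'\|=\sup_B|m(B)-m'(B)|$. The coordinate vectors are $e_1,e_2$, and $[t]_L$ is $t$ clipped to $[-L,L]$.

## II. Reference Scenario and Map Modelling

An agent follows a stationary continuous trajectory $(p_t)_{t\in\mathbb R}$ in the closure of a bounded connected Lipschitz domain $\mathcal R\subset\mathbb R^2$ of area $\mathcal A$. The domain may be non-convex and may have holes. We write $n$ for the inward unit normal and $D$ for the signed distance to $\partial\mathcal R$, positive inside.

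### A. Map Modelling

We consider dynamic versions of the two map models of [1].

**Hard-wall maps.** The boundary consists of finitely many *corners* and finitely many disjoint open $C^2$ arcs ending at corners, called *walls*. Each wall is either *straight* or *curved*, the latter meaning that its curvature vanishes nowhere. Finitely many inflection points can be accommodated by declaring them corners.

The basic motion is standard Brownian motion with normal reflection (RBM). Its stationary density is the uniform prior of [1]. More generally, we allow any stationary motion with the following property.

**(M)** Given the past up to time $t$, the conditional law $P$ of the path on $[t,t+1]$ is equivalent to the law $P^\circ$ of RBM started at $p_t$, and $\int(dP^\circ/dP)^2dP\le K$ for a fixed constant $K$.

By Girsanov's theorem, this covers RBM with an added bounded velocity, which may depend on the whole history of the motion.

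**Smoothed maps.** The boundary is $C^\infty$, and the stationary density $f$ is proportional to $\varrho^\alpha$ with $\alpha\ge0$. Here $\varrho\in C^\infty(\overline{\mathcal R})$ is positive in $\mathcal R$ and vanishes on the boundary with non-zero gradient. The motion is the reversible diffusion associated with the closure of the form

$$
\mathcal E(u)=\frac12\int_{\mathcal R}|\nabla u|^2f,\qquad u\in C^\infty(\overline{\mathcal R}). \tag{1}
$$

Inside $\mathcal R$ it is a Brownian motion with drift $b=\nabla f/(2f)$. The exponent $\alpha$ measures how strongly the agent avoids the walls.

### B. Observation Modelling

The present position $p_0$ is estimated from all past measurements. It is convenient to count time backwards and to set $X_s=p_{-s}$ for $s\ge0$. The odometer and the position fixes provide, respectively,

$$
Y_s=X_s-X_0+\varepsilon W_s,\qquad Z_s=\int_0^sX_r\,dr+\sigma W'_s. \tag{2}
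$$

Here $W,W'$ are standard planar Brownian motions, and $X,W,W'$ are independent. The process $Z$ is the continuous-time version of the Gaussian observation in [1]. No sensor reports contacts with the walls.

We put $\kappa=\sigma/\varepsilon$. The value $\sigma=\kappa=\infty$ means that there are no fixes, and all terms involving $Z$ or $W'$ are then omitted. The optimal estimator and its error matrix are

$$
\hat p=\mathbb E\{p_0\mid Y,Z\},\qquad \mathbf E=\mathbb E\{(\hat p-p_0)(\hat p-p_0)^T\}.
$$

For comparison, the usual map-unaware Kalman estimator is $\kappa^{-1}\int_0^\infty e^{-s/\kappa}(dZ_s-Y_s\,ds)$. Its error is $\varepsilon\int_0^\infty e^{-s/\kappa}(dW'_s-dW_s)$, so its error matrix is

$$
\mathbf E_{\rm unaware}=\varepsilon\sigma\,\mathbf I_2. \tag{3}
$$

## III. Performance Limits for Map-Aware Navigation

### A. Exact Limit for Hard-Wall Maps

Let $\mathcal C=\{s\ge0:X_s\in\partial\mathcal R\}$ be the set of contact times. Almost surely no corner is visited. For a locally absolutely continuous function $g:[0,\infty)\to\mathbb R^2$, define

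$$
\mathcal I(g)=\int_0^\infty\left(|\dot g|^2+\kappa^{-2}|g|^2\right)ds.
$$

Let $\mathcal G(X)$ be the space of those $g$ with $\mathcal I(g)<\infty$ that are tangent to the wall at every contact:

$$
\langle n(X_s),g(s)\rangle=0\qquad\text{for all }s\in\mathcal C.
$$

**Theorem 1.** *Consider a hard-wall map and a motion satisfying (M), and fix $\kappa\in(0,\infty]$. There is a random symmetric matrix $\boldsymbol\Sigma(X)$ with integrable trace such that, almost surely, for all $e\in\mathbb R^2$,*

$$
e^T\boldsymbol\Sigma(X)e=\sup\left\{\langle e,g(0)\rangle^2:\ g\in\mathcal G(X),\ \mathcal I(g)\le1\right\}. \tag{4}
$$

*As $\varepsilon\to0$, the normalized error $(\hat p-p_0)/\varepsilon$ converges in mean square to a vector $\zeta$ whose conditional law given $X$ is $\mathcal N(0,\boldsymbol\Sigma(X))$. In particular,*

$$
\mathbf E=\varepsilon^2\,\mathbb E\{\boldsymbol\Sigma(X)\}+o(\varepsilon^2). \tag{5}
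$$

The proof occupies Appendices A-C. It supports the following comments.

1. The matrix $\boldsymbol\Sigma$ is the covariance of a linear filter that receives a noiseless measurement of the normal component of its error at every contact. To first order, the map is thus worth as much as a perfect contact sensor.
2. A curved wall reveals *both* coordinates. Contacts come in infinite clusters, and the normal fluctuates so roughly within a cluster that the tangential error is identified too (Lemma 4).
3. The drift of the agent affects the limit only through the times and places of its contacts.

### B. Closed Forms

Suppose that every straight wall is parallel to an axis. This class contains the rectangular maps of [1] that are connected Lipschitz domains, as well as all maps whose walls are curved. Let $\Gamma_i$ be the union of the curved walls and of the straight walls orthogonal to $e_i$. Let

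$$
\tau_i=\inf\{s\ge0:X_s\in\Gamma_i\}
$$

be the time elapsed since the agent last touched $\Gamma_i$.

**Theorem 2.** *For such maps, under the assumptions of Theorem 1,*

$$
[\boldsymbol\Sigma]_{ii}=\kappa\tanh(\tau_i/\kappa), \tag{6}
$$

*which is read as $\tau_i$ when $\kappa=\infty$. If the motion is RBM and $\kappa=\infty$, let $u_i$ be the weak solution of*

$$
-\Delta u_i=2\ \text{ in }\mathcal R,\qquad u_i=0\ \text{ on }\Gamma_i,\qquad \partial_nu_i=0\ \text{ on the other walls}. \tag{7}
$$

*Then*

$$
\varepsilon^{-2}\,\mathbb E\{(\hat p-p_0)_i^2\mid p_0\}\to u_i(p_0)\ \text{ in }L^1,\qquad
\varepsilon^{-2}[\mathbf E]_{ii}\to\frac1{\mathcal A}\int_{\mathcal R}u_i. \tag{8}
$$

Two consequences are worth noting.

1. For finite $\kappa$, the ratio of $[\mathbf E]_{ii}$ to its map-unaware counterpart (3) tends to $\mathbb E\{\tanh(\tau_i/\kappa)\}<1$. The gain persists at arbitrarily high SNR.
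2. It was observed in [1] that a global average can hide the regions where a map is useful. The first limit in (8) resolves the accuracy in space.

### C. Smoothed Maps

Define

$$
r_\alpha(\varepsilon)=\begin{cases}
\varepsilon^2, & 0\le\alpha<1,\\
\varepsilon^2\log(1/\varepsilon), & \alpha=1,\\
\varepsilon^{4/(1+\alpha)}, & 1<\alpha<3,\\
\varepsilon/\sqrt{\log(1/\varepsilon)}, & \alpha=3,\\
\varepsilon, & \alpha>3.
\end{cases}
$$

**Theorem 3.** *For every smoothed map there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and all $\sigma\in(0,\infty]$,*

$$
c\min\{r_\alpha(\varepsilon),\varepsilon\sigma\}\,\mathbf I_2\ \preceq\ \mathbf E\ \preceq\ C\min\{r_\alpha(\varepsilon),\varepsilon\sigma\}\,\mathbf I_2. \tag{9}
$$

The proof is in Appendix D. The result has the following implications.

1. Smoothing a uniform map in a narrow strip hardly changes the static MMSE. In navigation it can change the exponent, however narrow the strip is.
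2. Brownian motion conditioned never to touch a wall corresponds to $\alpha=2$, with $\varrho$ the first Dirichlet eigenfunction. Without fixes, its MMSE has order $\varepsilon^{4/3}$.
3. The Fisher information per unit time about a translation of the path has trace $\mathbb E|\nabla b(p_0)|^2$. This is infinite for $0<\alpha\le3$, although the static prior information is finite as soon as $\alpha>1$.

## IV. Results for Specific Maps

In this Section the motion is RBM and there are no fixes. The limit $\varepsilon\to0$ is always taken with the map held fixed.

### A. Map #1: A Rectangle

For a rectangle with sides $L_x,L_y$, equation (7) gives $u_1=x(L_x-x)$. Hence

$$
\operatorname{tr}\mathbf E\sim\varepsilon^2\,(L_x^2+L_y^2)/6. \tag{10}
$$

Among rectangles of given area the square is best, with constant $\mathcal A/3$.

### B. Map #2: Curved Walls

If all walls are curved, then $u_1=u_2$ is the torsion function of $\mathcal R$ with zero boundary values. In terms of the torsional rigidity $P(\mathcal R)=2\int u_1$,

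$$
\operatorname{tr}\mathbf E\sim\varepsilon^2\,P(\mathcal R)/\mathcal A. \tag{11}
$$

Saint-Venant's inequality $P(\mathcal R)\le\mathcal A^2/(2\pi)$, proved in [14], shows that the disc is the worst curved map of given area. Since $1/(2\pi)<1/3$, every curved map is better than every rectangle of the same area.

The unit square has constant $1/3$. If its sides are bent slightly, then (11) applies. By monotonicity and scaling of $P$, the constant is then close to the torsional rigidity of the square, which is about $0.1406$. An arbitrarily slight curvature therefore reduces the limiting error by a factor of about $2.37$.

### C. Map #3: A Partitioned Hall

For a rectangular map, let $w_j(y)$ be the lengths of the horizontal sections at height $y$, as in [1]. The integral of $u_1$ is the maximum of $\int(2u-|\nabla u|^2/2)$ over functions vanishing on $\Gamma_1$. Dropping the vertical derivative and maximizing on each section gives

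$$
\lim_{\varepsilon\to0}\varepsilon^{-2}[\mathbf E]_{11}\le\frac1{6\mathcal A}\int\sum_jw_j(y)^3\,dy.
$$

Divide Map #1 into $k$ equal rooms by vertical partitions of thickness $\eta$, each with a door of width $\eta$. The constant for the $x$ coordinate falls from $L_x^2/6$ to at most $L_x^2/(6k^2)+O(\eta)$. The uniform prior changes by only $O(\eta)$ in total variation, so the static MMSE changes by only $O(\eta)$.

## V. Conclusion

For diffusive agents among reflecting straight or curved walls, we have determined the optimal navigation error to first order in the odometer noise. For smoothed maps we have determined its order. In the hard-wall case the relevant geometry is that of hitting times, and so thin partitions and slight curvature matter.

The results are asymptotic, and Section IV-B shows that the convergence is not uniform over maps. We have not found the constants in Theorem 3 or addressed the computational cost of the estimators. Heading errors and differentiable trajectories are outside our model.

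## Appendix A: Derivation of a Coarse Estimator

For hard-wall maps put $\alpha=0$ and $f=1/\mathcal A$, so that (1) is the Dirichlet form of RBM. We use four standard facts about the reversible motions.

- **P.1)** The weighted Poincaré inequality $\operatorname{Var}_f(u)\lesssim\mathcal E(u)$ holds [15]. Hence correlations decay exponentially, and $\int u^2f\le C_B(\mathcal E(u)+\int_Bu^2f)$ for each disc $B\subset\mathcal R$.
- **P.2)** For Lipschitz $u$, we have $\mathbb E\sup_{s\le T}u(X_s)^2\lesssim\int u^2f+T\mathcal E(u)$. This follows from the Lyons-Zheng decomposition [16, Sec. 5.7] and Doob's inequality.
- **P.3)** RBM is a continuous strong Markov process from every point of $\overline{\mathcal R}$. For $t\le1$ its transition density is at most $Ct^{-1}\exp(-c|x-y|^2/t)$ [17].
- **P.4)** If two domains coincide in an open set $U$, their RBMs killed on leaving $U$ have the same law, because they have the same Dirichlet form [16, Sec. 4.4].

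Condition (M) gives a fifth fact.

- **P.5)** For each $T$, the law of $X$ is absolutely continuous with respect to a law under which $X$ is stationary RBM on $[0,T]$ and is then continued by a kernel that depends only on $X_T$.

To see this, take an integer $k\ge T$ and iterate (M) on $[-k,0]$. By (M) and P.3, the position $p_{-k}$ has a density. Disintegrate the earlier past given $p_{-k}$, and use the reversibility and the Markov property of RBM.

Applying P.2 to logarithmic cut-off functions shows that stationary RBM avoids any given point. By P.5, every motion satisfying (M) avoids the corners and has $X_0\in\mathcal R$ almost surely.

Put $H(\delta)=1+\int_\delta^1r^{-\alpha}dr$.

**Lemma 1.** *In both models, for every small $\delta>0$ there is a finite family of open subsets of $\mathcal R$, called targets, with the following properties. The constants do not depend on $\delta$.*

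*a) If the closure of every target contains a point $x$ with $\operatorname{dist}(x+v,\mathcal R)\le\eta$, then $|v|\lesssim\delta+\eta$.*

*b) The time $\theta$ by which $X$ has visited all these closures satisfies $\Pr\{\theta>t\}\lesssim e^{-ct/H(\delta)}$.*

*Proof.* For a unit vector $e$, the divergence theorem gives $\oint\langle n,e\rangle=0$ and $\oint\langle n(y),e\rangle\langle y,e\rangle=-\mathcal A$. Thus $\langle n,e\rangle$ is negative at some wall point. By compactness, there are finitely many wall points $y_j$ and a $c_0>0$ such that $\min_j\langle n(y_j),e\rangle\le-2c_0$ for every unit $e$.

Choose $r_0$ so that $D$ is $C^2$ and $|\nabla D-n(y_j)|\le c_0$ on each disc $B(y_j,4r_0)$. The targets are the collars

$$
O_j=\{x\in B(y_j,r_0):0<D(x)<\delta\}
$$

and finitely many fixed discs in $\mathcal R$. The discs are chosen so that each point of $\overline{\mathcal R}$ is within $r_0$ of all points of one of them.

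*a)* Use the disc near a point of $\overline{\mathcal R}$ that is extreme in direction $v$. This gives $|v|\le\eta+r_0$, which suffices if $\eta\ge r_0$. Otherwise $|v|\le2r_0$. Choose $j$ with $\langle n(y_j),v\rangle\le-2c_0|v|$. The given point $x\in\overline{O_j}$ then satisfies $-\eta\le D(x+v)\le\delta-c_0|v|$.

*b)* Consider first a reversible motion. Near $y_j$, use normal coordinates $(y,r)$ with $0<r<r_1$, in which $f$ is comparable to $r^\alpha$. For $\delta/2<t<\delta<r_1/2<r<r_1$, the Cauchy-Schwarz inequality gives

$$
u(y,r)^2\le2u(y,t)^2+CH(\delta)\int_0^{r_1}|\nabla u(y,\rho)|^2\rho^\alpha\,d\rho.
$$

Average over $y,t,r$ and apply P.1. For some finite $k=k(\delta)$ we obtain

$$
\int u^2f\le CH(\delta)\left(\mathcal E(u)+k\int_Ou^2f\right)
$$

when $O$ is a collar. For the discs the same inequality is immediate from P.1. By the Feynman-Kac formula,

$$
\Pr\{X\text{ avoids }O\text{ on }[0,t]\}\le\mathbb E\,e^{-k\int_0^t1_O(X_s)ds}\le e^{-t/(CH(\delta))}.
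$$

A union bound proves b) in this case.

For a hard-wall map, $H\le2$. The last estimate and P.3 give a fixed integer $k_0$ such that RBM from any point visits $O$ within time $k_0$ with probability at least $1/2$. By (M) and Cauchy-Schwarz, the agent visits $O$ in any time block of length $k_0$ with conditional probability at least $K^{-k_0}/4$, given its earlier past. Splitting $[-t,0]$ into such blocks proves b). ∎

For hard-wall maps, letting $\delta\to0$ shows that $X$ almost surely touches the wall within distance $r_0$ of each $y_j$. Hence the contact normals span $\mathbb R^2$. By stationarity, $\mathcal C$ is unbounded.

**Lemma 2.** *In both models, for small $\delta$ there is an estimator $\hat x$ based on $Y$ such that*

$$
\|\hat x-X_0\|_4\lesssim\delta+\varepsilon\sqrt{H(\delta)}. \tag{12}
$$

*Proof.* Put $T=H(\delta)$. Let $\hat x$ be a measurable minimizer of the continuous coercive function

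$$
\Phi(x)=\sup_{s\ge0}\frac{\operatorname{dist}(x+Y_s,\mathcal R)}{1+s/T}.
$$

Let $M=\sup_s|W_s|/(1+s/T)$. Brownian scaling gives $\|M\|_4\lesssim\sqrt T$. Since $\Phi(\hat x)\le\Phi(X_0)\le\varepsilon M$, the vector $v=\hat x-X_0$ satisfies

$$
\operatorname{dist}(X_s+v,\mathcal R)\le2\varepsilon M(1+s/T)\qquad\text{for all }s.
$$

Lemma 1a gives $|v|\lesssim\delta+\varepsilon M(1+\theta/T)$. Now use Lemma 1b and the independence of $M$ and $\theta$. ∎

## Appendix B: Derivation of the Converse in Theorem 1

The first lemma holds in both models.

**Lemma 3.** *Let $g$ be deterministic, Lipschitz and compactly supported in $[0,\infty)$, with $\mathcal I(g)=1$. Let $m$ be the law of $X$ restricted to a measurable set $S$, and let $m^a$ be its image under $x\mapsto x+ag$. If $\xi$ is standard normal, then for every $L>0$*

$$
\mathbb E\{\langle e,\hat p-X_0\rangle^2\,1_S(X)\}\ge\varepsilon^2\langle e,g(0)\rangle^2\Big(m(S)\,\mathbb E(\xi^2\wedge L)-L\,\mathbb E\|m^{\varepsilon\xi}-m\|\Big). \tag{13}
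$$

*Proof.* Take $\xi=\int\langle\dot g,dW\rangle+\kappa^{-1}\int\langle g,dW'\rangle$. The residual noises

$$
\widetilde W_s=W_s-\xi\,(g(s)-g(0)),\qquad \widetilde W'_s=W'_s-\xi\kappa^{-1}\int_0^sg
$$

are jointly independent of $\xi$. Put $X^*=X+\varepsilon\xi g$. Equations (2) remain true with $(X^*,\widetilde W,\widetilde W')$ in place of $(X,W,W')$.

We may assume $\langle e,g(0)\rangle\ne0$. Since $X_0=X_0^*-\varepsilon\xi g(0)$, the error along $e$ has the form $\varepsilon\langle e,g(0)\rangle(\xi+\Psi)$, where $\Psi$ is a function of $(X^*,\widetilde W,\widetilde W')$.

Bound $(\xi+\Psi)^2$ from below by $(\xi+\Psi)^2\wedge L$. Given the noises, the law of $X^*$ on the event $\{X\in S\}$ is $m^{\varepsilon\xi}$. Replacing it by $m$ costs at most $L\,\mathbb E\|m^{\varepsilon\xi}-m\|$ and makes $\Psi$ independent of $\xi$. Finally, $\mathbb E\{(\xi+t)^2\wedge L\}$ is smallest at $t=0$, because the normal density is symmetric and unimodal. ∎

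From now until the end of Appendix C the map has hard walls. Let $\tau_c$ be the first time at which $X$ touches a curved wall.

**Lemma 4.** *Almost surely on $\{\tau_c<\infty\}$, every $g\in\mathcal G(X)$ satisfies $g(\tau_c)=0$.*

*Proof.* Put $y=X_{\tau_c}$. We first show that there are contact times $s_k\downarrow\tau_c$ with

$$
|X_{s_k}-y|^2\ge(s_k-\tau_c)/2>0. \tag{14}
$$

By P.5 and the strong Markov property, it suffices to consider RBM started at a fixed wall point $y$. Let $F_h$ be the event that a contact occurs during $[h,2h]$ at distance at least $\sqrt h$ from $y$.

By P.3 there are $a_1,a_2>0$ such that, for small $h$, with probability at least $1/2$,

$$
|X_h-y|\le a_1\sqrt h\qquad\text{and}\qquad D(X_h)\ge a_2\sqrt h.
$$

From such a point the motion is a free Brownian motion until its next contact. After magnification by $h^{-1/2}$ about $y$, the domain converges locally to a half-plane. With probability bounded away from zero, the rescaled motion follows, within unit time, a tube that runs parallel to the wall to distance $a_1+3$ from $y$ and then crosses the wall.

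Thus $\liminf_{h\to0}\Pr(F_h)>0$. The events $F_{2^{-k}}$ therefore occur infinitely often with positive probability, and by Blumenthal's law they do so almost surely. This proves (14).

Now take any $g\in\mathcal G(X)$. The vector $g(\tau_c)$ is tangent at $y$. If $\gamma\neq0$ is the curvature there, then

$$
|\langle n(X_{s_k}),g(\tau_c)\rangle|=(|\gamma|+o(1))\,|X_{s_k}-y|\,|g(\tau_c)|.
$$

By tangency at $s_k$, the left side is at most $|g(s_k)-g(\tau_c)|$. This is $o(\sqrt{s_k-\tau_c})$ because $\dot g\in L^2$. Comparison with (14) gives $g(\tau_c)=0$. ∎

To apply Lemma 3, we approximate $\mathcal G(X)$ by countably many deterministic spaces. For each straight wall $j\geq1$, let $\mathcal L_j$ be the parallel line through the origin. Choose a closed half-plane $\Pi_j$ and an open neighbourhood $U_j$ of the wall with $U_j\cap\overline{\mathcal R}=U_j\cap\Pi_j$. Put $U_0=\mathcal R$ and $\Pi_0=\mathcal L_0=\mathbb R^2$.

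A *pattern* $\pi$ consists of rational times $0=t_0<\dots<t_l=T$ and a label $j_k$ for each interval $I_k=[t_{k-1},t_k]$. We associate three objects with it:

- $S_\pi$ is the set of paths $x$ with $x(I_k)\subset U_{j_k}$ for all $k$.
- $\mathcal G_\pi$ is the finite-dimensional space of continuous $g$ that vanish on $[T,\infty)$ and are affine with values in $\mathcal L_{j_k}$ on each $I_k$.
- For a fixed $e$, $\beta_\pi=\max\{\langle e,g(0)\rangle^2:g\in\mathcal G_\pi,\ \mathcal I(g)\le1\}$.

**Lemma 5.** *If $g\in\mathcal G_\pi$ and $S\subset S_\pi$ is measurable, then $\|m^a-m\|\to0$ as $a\to0$.*

*Proof.* Define a $\sigma$-finite measure $Q$ on paths as follows. Start from Lebesgue measure on $\Pi_{j_1}$. On $I_k$ run RBM in $\Pi_{j_k}$, which is free Brownian motion if $j_k=0$. Discard the paths that are outside $\Pi_{j_k}$ at time $t_{k-1}$. After $T$, use the kernel of P.5, extended arbitrarily outside $\overline{\mathcal R}$. By P.4, P.5 and the Markov property, $m\ll Q$.

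On $I_k$, the shift by $ag$ preserves $\Pi_{j_k}$ and acts only on the component in $\mathcal L_{j_k}$. That component is a free Brownian motion, independent of the normal one. The shift also preserves the initial measure and leaves the path unchanged from time $T$ on. The Cameron-Martin formula, applied on each interval, gives

$$
\frac{dQ^a}{dQ}(x)=\exp\left(a\int_0^T\langle\dot g,dx\rangle-\frac{a^2}2\int_0^T|\dot g|^2\right),
$$

where the first integral is a finite sum.

The maps $\phi\mapsto\phi(\cdot-ag)\,dQ^a/dQ$ are isometries of $L^1(Q)$. For continuous integrable $\phi$, the images converge to $\phi$ pointwise as $a\to0$, and hence in $L^1(Q)$ by Scheffé's lemma. Such functions are dense, so the convergence holds for every $\phi\in L^1(Q)$. Take $\phi=dm/dQ$. ∎

**Lemma 6.** *Almost surely, $\beta(X):=\sup\{\beta_\pi:X\in S_\pi\}$ is at least the right side of (4).*

*Proof.* Fix $g\in\mathcal G(X)$. We modify it in three steps. Each step changes $g(0)$, and increases $\mathcal I(g)$, by an arbitrarily small amount.

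First, multiply $g$ by a scalar cut-off $\chi$ that decreases linearly from one to zero. If $\tau_c<\infty$, let it do so on $[\tau_c-2h,\tau_c-h]$. By Lemma 4,

$$
\int|\dot\chi g|^2\le2\int_{\tau_c-2h}^{\tau_c}|\dot g|^2\to0\qquad(h\to0).
$$

If $\tau_c=\infty$, use $[h,2h]$ with $h\to\infty$, and note that $|g(s)|^2=o(s)$. We may therefore assume that $g$ vanishes on $[T,\infty)$ for a rational $T<\tau_c$.

Second, the contacts in $[0,T]$ form disjoint compact sets $\mathcal C_j$, one for each straight wall. Let $n_j$ be the normal of wall $j$. Choose smooth functions $\chi_j$ with disjoint supports and with $\chi_j=1$ near $\mathcal C_j$. Replace $g$ by

$$
g-\sum_j\chi_j\,[\langle n_j,g\rangle]_\eta\,n_j.
$$

The subtracted term tends to zero in the Sobolev space $H^1$ as $\eta\to0$, since the derivative of an $H^1$ function vanishes almost everywhere on its zero set. The new function takes values in $\mathcal L_j$ on a neighbourhood of $\mathcal C_j$.

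Third, interpolate linearly on a fine rational grid of $[0,T]$. Give label $j$ to the intervals meeting $\mathcal C_j$, and label $0$ to the others. For fine grids, $X\in S_\pi$ and the interpolant lies in $\mathcal G_\pi$. The interpolants converge in $H^1$. ∎

Take finitely many patterns, and partition the union of their sets $S_\pi$ by assigning each path to a pattern with the largest $\beta_\pi$ among those that contain it. On each piece with $\beta_\pi>0$, apply Lemmas 3 and 5 with a maximizer $g$ for $\beta_\pi$. Sum over the pieces, let $\varepsilon\to0$, and then let $L\to\infty$. Monotone convergence over the countable family of patterns yields

$$
\liminf_{\varepsilon\to0}\varepsilon^{-2}\,e^T\mathbf Ee\ge\mathbb E\,\beta(X). \tag{15}
$$

The left side is finite by Lemma 2 with $\delta=\varepsilon$.

## Appendix C: Derivation of the Achievability in Theorem 1 and of Theorem 2

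Let $\hat x$ be the estimator of Lemma 2 with $\delta=\varepsilon$. The path

$$
\widetilde X_s:=\hat x+Y_s=X_s+\varepsilon V_s,\qquad V_s=V_0+W_s,
$$

is a function of the data, and $V_0=(\hat x-X_0)/\varepsilon$ is bounded in $L^4$.

**Step 1: a linear problem.** For $h=(h^{(1)},h^{(2)})\in L^2(\mathbb R_+;\mathbb R^2)^2$, write

$$
N(h)=\int\langle h^{(1)},dW\rangle+\int\langle h^{(2)},dW'\rangle.
$$

The integrand may depend on $X$, which is independent of the noises. For rational $q>0$, let $s_q$ be the first contact at or after $q$. These times are dense in $\mathcal C$. Consider the countable family of variables

$$
\langle n(X_{s_q}),V_{s_q}\rangle,\qquad\Big\langle e_i,\int_0^qV_s\,ds-\kappa W'_q\Big\rangle. \tag{16}
$$

Enumerate them as $\Lambda_k=\langle\mu_k,V_0\rangle+N(h_k)$, where $\mu_k$ and $h_k$ are measurable functions of $X$. The vectors $\mu_k$ span $\mathbb R^2$, by the remark after Lemma 1.

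Let $\mathcal K_e$ be the set of finite sums $\sum a_kh_k$ with $\sum a_k\mu_k=e$. It is a translate of the linear space $\mathcal K_0$. Let $h(e)$ be the common projection of its elements on $\mathcal K_0^\perp$. This is the element of least norm in $\overline{\mathcal K_e}$, and it is linear in $e$. It is also the limit of the least-norm sums that use only the first $l$ indices, so it is measurable in $X$. Define

$$
e^T\boldsymbol\Sigma e'=\langle h(e),h(e')\rangle,\qquad\langle e,\zeta\rangle=-N(h(e)).
$$

Given $X$, the vector $\zeta$ has law $\mathcal N(0,\boldsymbol\Sigma)$.

We check (4). By (16), a pair $(z,h)$ satisfies

$$
\langle\mu_k,z\rangle+\langle h_k,h\rangle=0\qquad\text{for all }k \tag{17}
$$

exactly when $g(s)=z+\int_0^sh^{(1)}$ belongs to $\mathcal G(X)$ and $h^{(2)}=g/\kappa$. In that case $\|h\|^2=\mathcal I(g)$ and $\langle e,z\rangle=-\langle h(e),h\rangle$. Hence the supremum in (4) is at most $\|h(e)\|^2$.

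Conversely, $h_k\in\mathcal K_{\mu_k}$ gives $\langle h_k,h(e)\rangle=\mu_k^T\boldsymbol\Sigma e$. So the pair $(-\boldsymbol\Sigma e,h(e))$ satisfies (17), and after normalization it attains the bound. This proves (4). By Lemma 6 and (15), $\zeta\in L^2$ and

$$
\liminf_{\varepsilon\to0}\varepsilon^{-2}\,e^T\mathbf Ee\ge\mathbb E\langle e,\zeta\rangle^2. \tag{18}
$$

**Step 2: recovery from the data.** Call a random variable, possibly depending on $\varepsilon$, *recoverable* if some function of $(Y,Z)$ differs from it by $o_P(1)$ as $\varepsilon\to0$. Sums and products of tight recoverable variables are recoverable. By a diagonal argument, so are limits in probability that are uniform in $\varepsilon$.

Since $\widetilde X\to X$ locally uniformly in probability, every continuous function of $X$ is recoverable. Every real measurable function of $X$ is a limit in probability of continuous ones, and is therefore recoverable too.

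The variables of the second kind in (16) are observed exactly, being the components of $\varepsilon^{-1}(\int_0^q\widetilde X_s\,ds-Z_q)$.

Let $\Lambda$ be a variable of the first kind. The time $s_q$ is recoverable, so there are an estimate $\hat s$ and numbers $\eta_\varepsilon\to0$ such that the window $\Omega=\{s\ge0:|s-\hat s|\le\eta_\varepsilon\}$ contains $s_q$ with probability tending to one. The function $D$ is $C^1$ near $X_{s_q}$, where its gradient is $n(X_{s_q})$. Hence, uniformly for $s\in\Omega$,

$$
\varepsilon^{-1}D(\widetilde X_s)=\varepsilon^{-1}D(X_s)+\Lambda+o_P(1).
$$

Now $D(X_s)\ge0$, with equality at $s_q$. It follows that

$$
\varepsilon^{-1}\min_{s\in\Omega}D(\widetilde X_s)=\Lambda+o_P(1).
$$

Thus every $\Lambda_k$ is tight and recoverable.

Take measurable coefficients $a_k(X)$ for the least-norm sum with $l$ indices, and set them to zero if no such sum exists. Then $\sum a_k\Lambda_k$ is recoverable. As $l\to\infty$, it converges in probability, uniformly in $\varepsilon$, to

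$$
U:=\langle e,V_0\rangle+N(h(e))=\langle e,V_0-\zeta\rangle.
$$

So there is a statistic $\widehat U$ with $\widehat U-U=o_P(1)$.

**Step 3: mean square convergence.** Estimate $\langle e,X_0\rangle$ by $\langle e,\hat x\rangle-\varepsilon[\widehat U]_L$. Its error divided by $\varepsilon$ is

$$
\langle e,\zeta\rangle+(U-[U]_L)+([U]_L-[\widehat U]_L).
$$

For fixed $L$, the last term tends to zero in $L^2$. The middle term tends to zero in $L^2$ as $L\to\infty$, uniformly in $\varepsilon$, because $V_0$ is bounded in $L^4$ and $\zeta\in L^2$. Letting $L$ grow slowly gives an estimator whose normalized error tends to $\langle e,\zeta\rangle$ in $L^2$.

Together with (18), this proves (5). By the orthogonality principle, the mean square distance between this estimator and $\langle e,\hat p\rangle$ equals the difference of their risks, which is $o(\varepsilon^2)$. Hence $(\hat p-p_0)/\varepsilon\to\zeta$ in $L^2$, and Theorem 1 is proved. ∎

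**Proof of Theorem 2.** Every $g\in\mathcal G(X)$ has $g_i(\tau_i)=0$. This is the tangency condition if the wall met at $\tau_i$ is straight, and it is Lemma 4 otherwise. The minimum of $\int_0^{\tau_i}(\dot g_i^2+\kappa^{-2}g_i^2)$ with these end values gives

$$
\mathcal I(g)\ge\frac{g_i(0)^2}{\kappa\tanh(\tau_i/\kappa)}.
$$

Equality holds for $g(s)=\sinh((\tau_i-s)_+/\kappa)\,e_i$, or for $g(s)=(\tau_i-s)_+e_i$ when $\kappa=\infty$. This function belongs to $\mathcal G(X)$, because all walls touched before $\tau_i$ are parallel to $e_i$. This proves (6).

If $p$ is RBM, so is $X$, and the mean hitting time $\mathbb E\{\tau_i\mid X_0=x\}$ is the weak solution of (7). Theorem 1 gives $\varepsilon^{-2}(\hat p-p_0)_i^2\to\zeta_i^2$ in $L^1$, and conditioning on $p_0$ gives (8). ∎

## Appendix D: Derivation of Theorem 3

Write $\ell=\log(1/\varepsilon)$. By reversibility, $X$ is the same diffusion as $p$. Let $B$ be its driving Brownian motion inside $\mathcal R$.

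**Converse.** Let $h(s)=(1-s/T)_+h(0)$ with $a=|h(0)|\le\delta/2$. We bound the distance between the laws of $X+h$ and $X$. Since $h(T)=0$ and $X$ is Markov, it suffices to work on $[0,T]$. Let $G$ be the event that $D(X_s)>\delta$ throughout this interval.

Fix a small $r_*$ and suppose that $\delta\le r_*/2$. Apply P.2 to the function of $D$ that equals one for $D\le\delta$, equals zero for $D\ge r_*$, and is proportional to $\int_D^{r_*}r^{-\alpha}dr$ in between. This gives

$$
\Pr(G^c)\le Cr_*^{1+\alpha}+C(r_*)\,T/H(\delta).
$$

On $G$, Girsanov's formula gives the log-likelihood ratio of the two laws as

$$
\log\frac{f(X_0-h(0))}{f(X_0)}+\int_0^T\langle\omega_s,dB_s\rangle-\frac12\int_0^T|\omega_s|^2ds,
$$

where $\omega_s=b(X_s-h(s))-b(X_s)+\dot h(s)$. We have $|b|\lesssim D^{-1}$ and $|\nabla b|\lesssim D^{-2}$. So the first term is $O(a/\delta)$, and

$$
\Xi:=\mathbb E\int_0^T|\omega_s|^2\,1_{\{D(X_s)>\delta\}}\,ds\lesssim a^2\,T\,I(\delta)+\frac{a^2}T,\qquad I(\delta):=1+\int_\delta^1r^{\alpha-4}dr.
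$$

Stop the stochastic integral when $D$ reaches $\delta$, and use $(1-e^t)_+\le|t|$. The distance between the two laws is then at most

$$
Cr_*^{1+\alpha}+C(r_*)\,T/H(\delta)+Ca/\delta+\sqrt\Xi+\Xi/2. \tag{19}
$$

Put $T_\alpha=r_\alpha(\varepsilon)/\varepsilon^2$ and choose

$$
\delta=\begin{cases}r_*/2,&\alpha<1,\\ \varepsilon^{2/(1+\alpha)},&1<\alpha<3,\\ \varepsilon^{1/2},&\alpha=1\text{ or }\alpha\ge3.\end{cases}
$$

In each case, direct substitution gives

$$
T_\alpha\lesssim H(\delta),\qquad\varepsilon^2T_\alpha\lesssim\delta^2,\qquad\varepsilon^2T_\alpha^2I(\delta)\lesssim1, \tag{20}
$$

with constants that may depend on $r_*$.

Let $T=c_1\min\{T_\alpha,\kappa\}$ with $c_1\le1$. For a unit vector $e$, take $g$ proportional to $(1-s/T)_+e$ with $\mathcal I(g)=1$. Then $3T/4\le|g(0)|^2\le T$. When $|\xi|\le3$, the shift $h=\varepsilon\xi g$ has $a\le3\varepsilon\sqrt T$.

Choose $r_*$, then $c_1$, and then $\varepsilon_0$ small. By (20), we get $a\le\delta/2$, and (19) is at most $1/5$. Moreover, $\Pr\{|\xi|>3\}<1/20$ and $\mathbb E(\xi^2\wedge1)>1/2$. Lemma 3, with $L=1$ and $S$ the whole path space, gives

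$$
e^T\mathbf Ee\ge\tfrac3{16}\,\varepsilon^2T.
$$

This is the lower bound in (9).

**Achievability for $\alpha\ne3$.** The bound $\varepsilon\sigma$ is (3), for every $\alpha$. It remains to attain $r_\alpha$ from $Y$ alone. For $\alpha\le1$, use Lemma 2 with $\delta=\varepsilon$. For $1<\alpha<3$, use it with $\delta=\varepsilon^{2/(1+\alpha)}$.

Write $\operatorname{av}$ for the time average over $[0,T]$. For $\alpha>3$, use the estimator $\mathbb EX_0-\operatorname{av}Y$. Its error is $\mathbb EX_0-\operatorname{av}X-\varepsilon\operatorname{av}W$. By P.1, its mean square is $O(1/T+\varepsilon^2T)$, and we take $T=1/\varepsilon$.

**Achievability for $\alpha=3$.** Lemma 2 with $\delta=\sqrt\varepsilon$ gives an estimator $\hat x=X_0+v$ with $\|v\|_4\lesssim\sqrt\varepsilon$. Put $T=1/(\varepsilon\sqrt\ell)$ and $\lambda=\varepsilon^{1/100}$. Let $\chi$ be a smooth non-decreasing function equal to zero below $1$ and to one above $2$. Define the vector fields

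$$
\psi=\chi(\varrho/\lambda)\,b,\qquad F_i=\tfrac12\Delta\psi_i+\langle b,\nabla\psi_i\rangle,
$$

extended by zero outside $\mathcal R$. They satisfy

$$
|\psi|\lesssim\lambda^{-1},\qquad|\nabla F|\lesssim\lambda^{-4},\qquad|\nabla^2F|\lesssim\lambda^{-5},\qquad\mathbb E|\nabla\psi(X_0)|^2\lesssim\ell.
$$

Let $\mathbf J=\mathbb E\nabla F(X_0)$. Two integrations by parts give $[\mathbf J]_{ij}=\int\langle\nabla\psi_i,\nabla b_j\rangle f$. Also, $\nabla b=-\frac32\varrho^{-2}\nabla\varrho\nabla\varrho^T+O(\varrho^{-1})$, and the derivative of the cut-off contributes $O(1)$ to $\mathbf J$. The coarea formula yields

$$
\mathbf J=c\,\log(1/\lambda)\oint|\nabla\varrho|^3\,nn^T+O(1).
$$

The boundary integral is positive definite, so $\|\mathbf J^{-1}\|\lesssim1/\ell$.

Consider the estimator $\hat x-\mathbf J^{-1}\operatorname{av}F(\hat x+Y)$. Since $\hat x+Y_s=X_s+v+\varepsilon W_s$, Taylor's formula expresses its error as

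$$
-\mathbf J^{-1}\operatorname{av}F(X)-\varepsilon\operatorname{av}W-\mathbf J^{-1}\operatorname{av}\big[(\nabla F(X)-\mathbf J)(v+\varepsilon W)\big]+O\big(\lambda^{-5}\operatorname{av}|v+\varepsilon W|^2\big).
$$

We bound the four terms in $L^2$.

1. By Itô's formula, $T\operatorname{av}F(X)=\psi(X_T)-\psi(X_0)-\int_0^T\nabla\psi\,dB$. The first term is therefore $O((\ell T)^{-1/2})=O(\varepsilon^{1/2}\ell^{-1/4})$.
2. The second term is $O(\varepsilon\sqrt T)=O(\varepsilon^{1/2}\ell^{-1/4})$.
3. By P.1, $\operatorname{av}(\nabla F(X)-\mathbf J)$ is $O(\lambda^{-4}T^{-1/2})$ in $L^2$. Being bounded by $C\lambda^{-4}$, it is $O(\lambda^{-4}T^{-1/4})$ in $L^4$. The part containing $v$ is thus $O(\lambda^{-4}T^{-1/4}\sqrt\varepsilon)$. Conditioning on $W$ and using P.1 shows that the part containing $W$ is $O(\lambda^{-4}\varepsilon)$.
4. The remainder is $O(\lambda^{-5}\varepsilon)$.

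The last two terms are $o(\varepsilon^{1/2}\ell^{-1/4})$. The mean square error is therefore $O(\varepsilon/\sqrt\ell)$, which completes the proof. ∎
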